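# Can Machines Learn Weak Signals under Unknown Dependence?

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen and Xiu show that well-tuned Ridge beats the zero predictor under weak signals, even with dependent observations, and that cross-validation finds the right penalty when observations are independent. We determine how far any data-driven estimator can extend the second conclusion. We use their separable Gaussian design with bounded spectra and i.i.d. coefficients, with $n$ observations, $p\gtrsim n$ covariates and signal strength $\tau\to0$, and assume $N:=n^2\tau^2/p\gg\log n$. If each error is correlated with at most $d$ unknown others, optimal Ridge can be matched if and only if $d=o(N)$. If the covariates also have absolutely summable dependence across observations, and $N\ge n^c$ for some $c>0$, the condition becomes $\min\{d,\sqrt{p\log n}\}=o(N\log n)$. With no restriction on $d$, this reads $n\tau\gg p^{3/4}(\log n)^{-1/4}$. Closed-form tuning rules attain both boundaries. Far beyond them, any fixed share of Ridge's gain must be paid for by a loss when there is no signal, and we find the exact trade-off.

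**Keywords:** Weak Signals, Ridge, Unknown Dependence, Adaptivity, Lower Bounds

## 1 Introduction

A regression with many weak signals leaves a faint trace in the data: observations with similar covariates have slightly similar outcomes. Dependence across observations can leave the same trace. The first kind of similarity helps to predict a new, independent observation, and the second does not.

Shen and Xiu (2025) show that Ridge, with a suitable penalty, improves on zero by an amount of order $n\tau^2/p$. Their Theorem 2 allows dependence across observations in both covariates and errors. The best penalty depends on unknown parameters, however. Their analysis of cross-validation (Theorem 3, with Lemmas 19–21 of the Online Appendix) uses independence across folds. How much dependence can be tolerated by a method that is told nothing about its pattern?

The answer is governed by $N=n^2\tau^2/p$, which has the order of the sample size times the out-of-sample $R^2$ of optimal Ridge. Under the assumptions of Section 2.1, we obtain three results.

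First, suppose each error is correlated with at most $d$ others, whose identities are unknown. If $d=o(N)$, a simple rule tunes Ridge optimally. Otherwise no estimator matches optimal Ridge. Since $N=o(n)$, eigenvalue bounds alone never suffice, for cross-validation or for any other method.

Second, suppose the covariates have absolutely summable dependence and $N$ grows polynomially. The tolerable number of correlated errors then rises by exactly a factor of $\log n$, until $n\tau$ reaches the order $p^{3/4}(\log n)^{-1/4}$. Above that order, every error covariance with bounded spectrum is tolerated. For comparison, the detection boundary with independent data is $n\tau\asymp p^{1/2}$ (Ingster et al., 2010).

Third, far beyond either boundary, an estimator that earns Ridge's full gain under independent errors must lose at least as much to zero under some process with no signal.

Our paper relates to work on tuning with correlated data; see Opsomer et al. (2001) for the classical difficulties. In proportional asymptotics, Luo et al. (2024) adapt generalized cross-validation to right-rotationally invariant designs. Atanasov et al. (2024) correct it when covariates and errors share one correlation matrix, and identify an obstruction to such a correction when they do not. These results concern particular methods, whereas our lower bounds cover all estimators. Hoff (2016) proves limits on invariant tests for dependence across rows. In genetics, the possible confounding of covariate similarity with error similarity is a recognized concern (Conley et al., 2014). We are not aware of earlier necessary and sufficient conditions for attaining Ridge's gain.

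Several ingredients are borrowed. Our tuning rules modify the moment estimator of Haseman and Elston (1972); see also Dicker (2014). Signs are used as instruments by So and Shin (1999). Frequencies of order $\sqrt{\log n}$, and lower bounds that match low frequencies, come from Jin and Cai (2007) and Cai and Jin (2010). We also use the matrix sparsification of Arora et al. (2006) and a single-row $\chi^2$ calculation of the kind in Cai and Zhou (2012).

Section 2 states the results and Section 3 concludes. Appendix A proves the theorems, and Appendix B contains the supporting lemmas.

**Notation:** For a matrix $A$, we write $\|A\|$, $\|A\|_{\mathrm F}$ and $\|A\|_\infty$ for the spectral norm, the Frobenius norm and the largest absolute row sum. We let $\deg(A)$ be the largest number of nonzero off-diagonal entries in a row, and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. We write $a\lesssim b$ for $a=O(b)$, $a\ll b$ for $a=o(b)$, TV for total variation distance, and w.p.a.1 for "with probability approaching one." Throughout, $\ell=\sqrt{\log n}$.

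## 2 Theoretical Results

### 2.1 Model Setup

We observe $X\in\mathbb R^{n\times p}$, with rows $x_i^\top$, and

$$y=X\beta_0+\varepsilon,$$

where $X$, $\beta_0$ and $\varepsilon$ are independent. Let $G=XX^\top/p$, and fix a constant $K\ge3$.

**Assumption 1.** *$X=\Sigma_1^{1/2}Z\Sigma_2^{1/2}$ and $\varepsilon=\Sigma_\varepsilon^{1/2}z$. The entries of $Z$ are i.i.d. standard Gaussian. Those of $z$ are i.i.d. with mean zero, variance one and fourth moment at most $K$. The matrices $\Sigma_1,\Sigma_2,\Sigma_\varepsilon$ are deterministic with eigenvalues in $[1/K,K]$, and $\operatorname{Tr}\Sigma_1=n$.*

**Assumption 2.** *The entries of $\beta_0$ are i.i.d. with mean zero, variance $\sigma_\beta^2\tau/p$ and fourth moment at most $K/p^2$, where $\sigma_\beta^2\in[0,1]$.*

For suitable $K$, this covers Shen and Xiu's spike-and-slab priors with nonzero fraction $q\gtrsim\tau^2$.

**Assumption 3.** *$\tau\to0$, $\liminf p/n>0$, and $N=n^2\tau^2/p\gg\log n$.*

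We study two classes of data generating processes (DGPs):

- $\mathcal C(d)$ contains all DGPs satisfying Assumptions 1–2 with $\deg(\Sigma_\varepsilon)\le d$.
- $\mathcal S(d)$ contains those DGPs in $\mathcal C(d)$ that also satisfy $\|\Sigma_1\|_\infty\le K$.

The integer $d$ may vary with $n$, and $d=n$ imposes no restriction. No ordering, distance or cluster label is supplied with the data. We call a DGP Gaussian if $z$ and $\beta_0$ are Gaussian.

### 2.2 Relative Prediction Error and Adaptivity

Following Shen and Xiu, we compare an estimator with zero at an independent new observation:

$$\Delta(\hat\beta)=\frac{p}{n\tau^2}\Big(\|\Sigma_2^{1/2}(\hat\beta-\beta_0)\|^2-\|\Sigma_2^{1/2}\beta_0\|^2\Big).$$

Ridge is $\hat\beta_r(\lambda)=p^{-1}X^\top(G+\lambda\mathbb I)^{-1}y$, with $\hat\beta_r(\infty)=0$. Let $\theta_1=\operatorname{Tr}(\Sigma_1\Sigma_\varepsilon)/n$ and $\theta_2=\operatorname{Tr}(\Sigma_2^2)/p$. These absorb the scale factors in Shen and Xiu's notation, and we do not require them to converge. Their Ridge formula, which Lemma 2 verifies under our assumptions, is

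$$\Delta\big(\hat\beta_r(1/(u\tau))\big)=\theta_2(\theta_1u^2-2\sigma_\beta^2u)+o_{\mathrm P}(1).\tag{1}$$

The best choice is $u=\sigma_\beta^2/\theta_1$, which gives $\alpha^*=-\theta_2\sigma_\beta^4/\theta_1$.

**Definition 1.** *An estimator is adaptive over a class if $\Delta(\hat\beta)\le\alpha^*+o_{\mathrm P}(1)$ along every sequence of DGPs in that class.*

An estimator is any measurable function of $(X,y)$. It may depend on $\tau$, $d$ and $K$.

### 2.3 Choice of Tuning Parameters

Our rules start from the identity $\mathbb E(yy^\top\mid X)=\sigma_\beta^2\tau G+\Sigma_\varepsilon$. For a symmetric matrix $J$ with zero diagonal, computed from $X$, define

$$\hat t(J)=\Big(\frac{y^\top Jy}{\langle J,G\rangle}\Big)_+,\qquad \hat\theta_1=\frac{y^\top Gy}{\operatorname{Tr}G},\qquad \hat\beta_J=\hat\beta_r\big(\hat\theta_1/\hat t(J)\big).$$

The Haseman–Elston choice $J_{ij}=G_{ij}$ gives the most weight to the pairs whose covariates are most dependent. We use two bounded alternatives: for $i\ne j$,

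$$J^{\rm sgn}_{ij}=\operatorname{sgn}(x_i^\top x_j),\qquad J^{\sin}_{ij}=\sin(\omega r_{ij}),\quad\text{where } r_{ij}=\frac{\sqrt p\,x_i^\top x_j}{\|x_i\|\|x_j\|}.$$

### 2.4 Analysis of General Covariates

**Theorem 1.** *Suppose Assumption 3 holds.*

*(i) If $d=o(N)$, then $\hat\beta_J$ with $J=J^{\rm sgn}$ is adaptive over $\mathcal C(d)$.*

*(ii) Otherwise, no estimator is adaptive over $\mathcal C(d)$.*

The sign rule needs no knowledge of $\tau$, $d$ or $K$. Its proof uses the bound on $d$ only through $n^{-1}\sum_{i\ne j}|\Sigma_{\varepsilon,ij}|=o(\sqrt N)$. It therefore also covers heteroscedastic short-memory errors observed in an unknown order.

### 2.5 Analysis of Covariates with Summable Dependence

**Theorem 2.** *Suppose Assumption 3 holds and $N\ge n^c$ for some $c\in(0,1)$.*

*(i) If $\min\{d,\sqrt{p\log n}\}=o(N\log n)$, then $\hat\beta_J$ with $J=J^{\sin}$ and $\omega=\sqrt{c\log n}/(2K)$ is adaptive over $\mathcal S(d)$.*

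*(ii) Otherwise, no estimator is adaptive over $\mathcal S(d)$.*

Here $\sqrt p\le n^{1-c/2}$ for large $n$. Taking $d=n$, adaptation to all error covariances with bounded spectrum is therefore possible exactly when

$$n\tau\gg p^{3/4}(\log n)^{-1/4}.$$

The logarithm comes from the frequency $\omega$. Sampling noise in $r_{ij}$ damps the contributions of signal and of error dependence by the same factor, but the signal's contribution is also multiplied by $\omega$. Frequencies up to order $\sqrt{\log n}$ can be used before the damping overwhelms the statistic.

### 2.6 Why Does Tuning Fail?

Set $\zeta_n=d/N$ for $\mathcal C(d)$, and $\zeta_n=\min\{d,\sqrt{p\log n}\}/(N\log n)$ for $\mathcal S(d)$. For a prior $\Pi$ over DGPs, let $\mathrm P_\Pi$ be the resulting law of $(X,y)$. The next result shows that dependence can stand in for part or all of the signal.

**Proposition 1.** *Take either class, under the standing assumptions of the corresponding theorem. In each case below there are priors $\Pi$ and $\Pi'$ on Gaussian DGPs in the class, with $\Sigma_2$ a multiple of $\mathbb I$, such that $\Sigma_\varepsilon=\mathbb I$ and $\sigma_\beta^2=1$ under $\Pi$, while $\sigma_\beta^2=s$ under $\Pi'$.*

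*(a) If $\liminf\zeta_n>0$, then for some fixed $s\in(1/2,1)$ we have $\limsup\mathrm{TV}(\mathrm P_\Pi,\mathrm P_{\Pi'})\le1/2$.*

*(b) If $\zeta_n\to\infty$, then for $s=0$ we have $\mathrm{TV}(\mathrm P_\Pi,\mathrm P_{\Pi'})\to0$. Moreover, $\|\Sigma_1-\mathbb I\|+\|\Sigma_2-\mathbb I\|\to0$ uniformly on both supports, and $\|\Sigma_\varepsilon-\mathbb I\|\to0$ in $\Pi'$-probability.*

In case (b), even a partial gain has a price.

**Theorem 3.** *In the setting of Proposition 1(b), fix $\varphi\in(0,1]$. Suppose $\mathbb E\Delta(\hat\beta)\le\varphi\alpha^*+o(1)$ along every sequence of Gaussian DGPs in the class with $\Sigma_\varepsilon=\mathbb I$ and $\sigma_\beta^2=1$. Then the class contains a sequence of Gaussian DGPs with $\beta_0=0$, and with all three covariance matrices tending to the identity in spectral norm, along which*

$$\mathbb E\Delta(\hat\beta)\ge\big(1-\sqrt{1-\varphi}\big)^2-o(1).$$

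*The constant is best possible.*

## 3 Conclusion

Ridge's advantage over zero survives general dependence, but the ability to realize it from data does not. Theorems 1 and 2 locate the boundary for two classes of covariates. The results are asymptotic and use a Gaussian design. The lower bounds concern dependence of unknown pattern, so reliable outside information, such as stationarity in a known time order, may move the boundary.

## Appendix A: Mathematical Proofs

A statement that holds along every sequence of DGPs in a class holds uniformly over the class, and hence under any prior on it. We use this without further comment. Note also that $\tau n^2/\sqrt p=n\sqrt N$ and $n\tau\to\infty$.

### A.1 Proof of Theorems 1(i) and 2(i)

By Lemma 2, it suffices to show that $\hat t(J)/\tau=\sigma_\beta^2+o_{\mathrm P}(1)$. Lemma 3 gives

$$\hat t(J)/\tau-\sigma_\beta^2=O_{\mathrm P}\Big(\frac{|\langle J,\Sigma_\varepsilon\rangle|+n}{\tau|\langle J,G\rangle|}\Big).\tag{A1}$$

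Each row of $\Sigma_\varepsilon$ has Euclidean norm at most $K$, so $|\langle J^{\rm sgn},\Sigma_\varepsilon\rangle|\le Kn\sqrt d$. By Lemma 4, the right side of (A1) is then $O_{\mathrm P}(\sqrt{(d+1)/N})$. This proves Theorem 1(i).

For $J^{\sin}$, Lemma 5 bounds the right side of (A1) by

$$O_{\mathrm P}\bigg(\sqrt{\frac{\min\{d,\omega\sqrt p\}}{N\omega^2}}+\frac1{\gamma\sqrt N}\bigg),\qquad\text{where }\gamma\ge n^{-c/8}.$$

Both terms vanish, since $\omega\asymp\ell$ and $N\ge n^c$. This proves Theorem 2(i). □

### A.2 Proof of Proposition 1

We need an error covariance that is drawn before $X$ but whose posterior mean given $X$ is nearly linear in $G$.

**Definition 2.** *Let $(A,B)$ be random symmetric $n\times n$ matrices with $\|A\|\le1/4$. Given $(A,B)$, let $X$ have i.i.d. $\mathcal N(0,(\mathbb I-A)^{-1})$ columns. The law of $(A,B)$ is an $(h,d,\eta)$-disguise if there are laws $Q_X$ such that the following hold uniformly over $X$ in an event of probability tending to one.*

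*(D1) The conditional law of $B$ given $X$ is within $o(1)$ of $Q_X$ in total variation.*

*(D2) Under $Q_X$, $B=h(G-\mathbb I)+M+R$. Here $M$ is symmetric with zero diagonal, and its entries above the diagonal are independent and centered, with variances satisfying $(\sum_{i<j}v_{ij}^2)^{1/2}\lesssim\eta^2$.*

*(D3) With $Q_X$-probability $1-O(\sqrt\eta)-o(1)$, we have $\deg(B)\le d$ and $\|M\|+\|R\|_{\mathrm F}\le\sqrt\eta+o(1)$.*

*The implied constants may depend only on $\sup n/p$.*

Take an $(h,d',\eta)$-disguise with $h=(1-s)\tau$ and $d'\le d$. Put $\Sigma=(\mathbb I-A)^{-1}$ and $\mu=\operatorname{Tr}\Sigma/n$. Under both priors, set $\Sigma_1=\Sigma/\mu$ and $\Sigma_2=\mu\mathbb I$. This specifies $\Pi$. Under $\Pi'$, set

$$\Sigma_\varepsilon=(1+h)\mathbb I+B\,\mathbf 1\{\|B\|\le1/2,\ \deg(B)\le d'\}.$$

The eigenvalues of $\Sigma$ lie in $[4/5,4/3]$, so these DGPs belong to $\mathcal C(d)$. They belong to $\mathcal S(d)$ if $\|A\|_\infty\le1/4$, because then $\|\Sigma_1\|_\infty\le5/3$.

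The law of $X$ is the same under both priors. Under $\Pi$, $y\mid X\sim\mathcal N(0,\Omega)$ with $\Omega=\mathbb I+\tau G$. Also, $h\|G-\mathbb I\|=o_{\mathrm P}(1)$. For small $\eta$, the indicator above therefore equals one on the event in (D3). On that event, the conditional covariance of $y$ under $\Pi'$ is

$$(1+h)\mathbb I+B+(\tau-h)G=\Omega+M+R.$$

We replace the posterior of $B$ by $Q_X$ using (D1), remove $R$ using Lemma 1(d), and remove $M$ using Lemma 6. This yields

$$\mathrm{TV}(\mathrm P_\Pi,\mathrm P_{\Pi'})\lesssim\sqrt\eta+o(1).\tag{A2}$$

If $\eta\to0$, then (D1) and (D3) also give $\|B\|=o_{\mathrm P}(1)$. It remains to choose the disguise.

*Case (a).* Fix $0<\delta<\min\{1,\liminf\zeta_n\}$. For $\mathcal C(d)$, apply Lemma 7 with $d'=\lfloor\delta N\rfloor$ and $\kappa=\kappa_0$. For $\mathcal S(d)$, apply Lemma 8 with $d'=\lfloor\delta N\ell^2/4\rfloor$. Its conditions hold because $N\lesssim\sqrt p$ and $N\le n^2/p$ together imply $N\lesssim n^{2/3}$. In both cases $\eta\lesssim(1-s)/\sqrt\delta$. Taking $s$ close to one proves (a).

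*Case (b).* For $\mathcal C(d)$, use $d'=\min\{d,n\}$ and $\kappa=\sqrt{d'/N}\to\infty$. For $\mathcal S(d)$, use $d'=\lfloor N\ell^2\min\{\sqrt{\zeta_n},\ell\}\rfloor$. In both cases $\eta\to0$, and $\|A\|\to0$ uniformly on the support. This proves (b). □

### A.3 Proof of Theorems 1(ii) and 2(ii)

For a Gaussian DGP, define the norm $|v|=\tau^{-1}\sqrt{p/n}\,\|\Sigma_2^{1/2}v\|$ and let

$$\beta^*=\mathbb E(\beta_0\mid X,y)=\frac{\sigma_\beta^2\tau}{p}X^\top(\Sigma_\varepsilon+\sigma_\beta^2\tau G)^{-1}y.$$

Then $|\beta^*|=O_{\mathrm P}(1)$ and $\operatorname{Cov}(\beta_0\mid X,y)\preceq(\tau/p)\mathbb I$. Expanding squares and applying Chebyshev's inequality conditionally gives, for any two estimators,

$$\Delta(\hat\beta)-\Delta(\tilde\beta)=|\hat\beta-\beta^*|^2-|\tilde\beta-\beta^*|^2+|\hat\beta-\tilde\beta|\,O_{\mathrm P}\big((n\tau)^{-1/2}\big).\tag{A3}$$

Suppose $\hat\beta$ is adaptive and $\zeta_n\not\to0$. Pass to a subsequence on which Proposition 1(a) applies.

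Under $\Pi$, we have $\theta_1=1$ and $\beta^*=\hat\beta_r(1/\tau)$, so $\Delta(\beta^*)=\alpha^*+o_{\mathrm P}(1)$. Adaptivity and (A3) with $\tilde\beta=\beta^*$ then force $|\hat\beta-\beta^*|=o_{\mathrm P}(1)$. Now let $\tilde\beta=\tau X^\top y/p$. By Lemma 2, there is $e_n\to0$ such that the event

$$E_n=\big\{\|\hat\beta-\tilde\beta\|\le e_n\tau\sqrt{n/p},\ \ |\hat\theta_1-1|\le e_n\big\}$$

has $\mathrm P_\Pi$-probability tending to one.

This event depends only on the data. Hence $\mathrm P(E_n)\ge1/4$ along some sequence of DGPs in the support of $\Pi'$. Along that sequence $\theta_1\to1$, because $\hat\theta_1-\theta_1=o_{\mathrm P}(1)$. On $E_n$, (A3) and Lemma 2 give

$$\Delta(\hat\beta)-\alpha^*=\Delta(\tilde\beta)-\alpha^*+o_{\mathrm P}(1)=\theta_2(1-s)^2+o_{\mathrm P}(1).$$

Since $\theta_2\ge K^{-2}$, this contradicts adaptivity. □

### A.4 Proof of Theorem 3

Use the priors of Proposition 1(b), for which $\Sigma_2=\mu\mathbb I$ with $\mu\to1$. Let $\hat b$ and $b^*$ denote $\hat\beta$ and $\beta^*$ multiplied by $\tau^{-1}\sqrt{p/n}$. For each DGP in the support of $\Pi$,

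$$\mathbb E\Delta(\hat\beta)=\mu\big(\mathbb E\|\hat b-b^*\|^2-\mathbb E\|b^*\|^2\big),\qquad \mathbb E\|b^*\|^2=\tfrac1n\mathbb E\operatorname{Tr}\big(G(\mathbb I+\tau G)^{-1}\big)\le\mu.$$

Since $\alpha^*\to-1$, the hypothesis gives $\mathbb E\|\hat b-b^*\|^2\le1-\varphi+o(1)$. By Lemma 2, $\|b^*\|\to1$ in probability. Let $L=\min\{\|\hat b\|,1\}$ and $u=1-\sqrt{1-\varphi}$. Minkowski's inequality gives $\mathbb E_\Pi L^2\ge u^2-o(1)$.

As $L$ is a bounded statistic, the same bound holds under $\Pi'$. It continues to hold after restricting $\Pi'$ to a set of probability tending to one on which $\|\Sigma_\varepsilon-\mathbb I\|\to0$. Under $\Pi'$ we have $\beta_0=0$, so $\Delta(\hat\beta)\ge\mu L^2$. This yields the required sequence.

For sharpness, take $\hat\beta=u\tau X^\top y/p$. Direct calculation gives $\mathbb E\Delta=\theta_2(u^2-2u)+O(\tau)=\varphi\alpha^*+o(1)$ when $\Sigma_\varepsilon=\mathbb I$ and $\sigma_\beta^2=1$. When $\beta_0=0$, it gives $\mathbb E\Delta=\theta_1\theta_2u^2$. □

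## Appendix B: Technical Lemmas and Their Proofs

We begin with known results. Part (a) is a direct calculation, and (b) follows from the bounds in Davidson and Szarek (2001). Part (c) follows from Corollary 3.12 of Bandeira and van Handel (2016) and symmetrization. Part (d) follows from Pinsker's inequality.

**Lemma 1.**

*(a) If $x$ has i.i.d. centered entries with fourth moment $m_4$, and $A$ is symmetric, then $\operatorname{Var}(x^\top Ax)\le2m_4\|A\|_{\mathrm F}^2$.*

*(b) If $n\lesssim p$, then $\|Z\|/\sqrt p$ has bounded moments and $\|ZZ^\top/p-\mathbb I\|\lesssim\sqrt{n/p}$ w.p.a.1. A symmetric $n\times n$ matrix with independent centered Gaussian entries, of variance one above the diagonal and two on it, has expected norm $O(\sqrt n)$ and norm at most $3\sqrt n$ w.p.a.1.*

*(c) If $M$ is symmetric with independent centered entries on and above the diagonal, bounded by $b$ and with variances $v_{ij}$, then $\mathbb E\|M\|\lesssim\max_i(\sum_jv_{ij})^{1/2}+b\sqrt{\log n}$.*

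*(d) If $\Omega\succeq\frac23\mathbb I$ and $R$ is symmetric with $\|R\|_{\mathrm F}\le\frac13$, then $\mathrm{TV}(\mathcal N(0,\Omega+R),\mathcal N(0,\Omega))\lesssim\|R\|_{\mathrm F}$.*

Lemmas 2–5 support the upper bounds and are stated under Assumptions 1–3.

**Lemma 2.** *We have $\hat\theta_1=\theta_1+o_{\mathrm P}(1)$ and, for $H\in\{\mathbb I,\Sigma_2\}$,*

$$\frac{y^\top XHX^\top y}{np}=\theta_1\frac{\operatorname{Tr}(H\Sigma_2)}p+o_{\mathrm P}(1).\tag{B1}$$

*For any random $u\ge0$ with $u=O_{\mathrm P}(1)$, formula (1) holds both for $\hat\beta_r(1/(u\tau))$ and for $u\tau X^\top y/p$. These two estimators differ in norm by $o_{\mathrm P}(\tau\sqrt{n/p})$.*

*Proof.* Given $\varepsilon$, we have $X^\top\varepsilon\sim\mathcal N(0,(\varepsilon^\top\Sigma_1\varepsilon)\Sigma_2)$. Lemma 1(a) gives $\varepsilon^\top\Sigma_1\varepsilon/n=\theta_1+o_{\mathrm P}(1)$, and hence (B1) with $\varepsilon$ in place of $y$. The remaining term satisfies $\|X^\top X\beta_0\|\le\|X\|\|X\beta_0\|=O_{\mathrm P}(\sqrt{np\tau})$, which proves (B1). Since $\operatorname{Tr}G/n=\operatorname{Tr}\Sigma_2/p+o_{\mathrm P}(1)$, the claim about $\hat\theta_1$ follows.

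Given $\beta_0$, the variable $\beta_0^\top\Sigma_2X^\top X\beta_0$ has mean $n\beta_0^\top\Sigma_2^2\beta_0$ and variance $O(n\|\beta_0\|^4)$. By Lemma 1(a), $\beta_0^\top\Sigma_2^2\beta_0=\sigma_\beta^2\tau\theta_2+O_{\mathrm P}(p^{-1/2})$, and $p^{-1/2}=o(\tau)$ by Assumption 3. Also, $\beta_0^\top\Sigma_2X^\top\varepsilon=O_{\mathrm P}(\sqrt{n\tau})$. Thus

$$\frac{\beta_0^\top\Sigma_2X^\top y}{n\tau}=\sigma_\beta^2\theta_2+o_{\mathrm P}(1).\tag{B2}$$

Equations (B1) and (B2) prove (1) for $u\tau X^\top y/p$. Ridge replaces $y$ by $(\mathbb I+u\tau G)^{-1}y$, a change of norm $O_{\mathrm P}(\tau\sqrt n)$. Since $\|X\|=O_{\mathrm P}(\sqrt p)$ and $\|X\Sigma_2\beta_0\|=O_{\mathrm P}(\sqrt{n\tau})$, this change preserves (B1) and (B2) and gives the last claim. □

**Lemma 3.** *If $J$ is a symmetric function of $X$ with entries in $[-1,1]$, then $y^\top Jy=\sigma_\beta^2\tau\langle J,G\rangle+\langle J,\Sigma_\varepsilon\rangle+O_{\mathrm P}(n)$.*

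*Proof.* The first two terms form the conditional mean given $X$. By Lemma 1(a), the conditional variances of $\beta_0^\top X^\top JX\beta_0$ and $\varepsilon^\top J\varepsilon$ are $O(\|G\|^2n^2)$ and $O(n^2)$. That of $\beta_0^\top X^\top J\varepsilon$ is $O(\|G\|n^2)$. Finally, $\|G\|=O_{\mathrm P}(1)$. □

**Lemma 4.** *$1/\langle J^{\rm sgn},G\rangle=O_{\mathrm P}(\sqrt p/n^2)$.*

*Proof.* For $j\ne i$, the conditional law of $x_i^\top x_j$ given $x_i$ is Gaussian with variance at least $\|x_i\|^2/K^2$. Hence $\mathrm P(\sqrt p\,|G_{ij}|\le\delta)\lesssim\delta\,\mathbb E(\sqrt p/\|x_i\|)\lesssim\delta$. By Markov's inequality, with probability $1-O(\delta)$ at least half of the pairs have $|G_{ij}|>\delta/\sqrt p$. The claim follows from $\langle J^{\rm sgn},G\rangle=\sum_{i\ne j}|G_{ij}|$. □

**Lemma 5.** *Consider $\mathcal S(d)$ with $N\ge n^c$, and $J=J^{\sin}$ with $\omega$ as in Theorem 2. Let $\vartheta=p\operatorname{Tr}(\Sigma_2^2)/(\operatorname{Tr}\Sigma_2)^2$ and $\gamma=e^{-\omega^2\vartheta/2}$. Then $\gamma\ge n^{-c/8}$,*

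$$\langle J,\Sigma_\varepsilon\rangle=O_{\mathrm P}\big(\gamma n\sqrt{\min\{d,\omega\sqrt p\}}+\omega n\big),\qquad\text{and}\qquad\langle J,G\rangle\gtrsim\frac{\omega\gamma n^2}{\sqrt p}\ \text{ w.p.a.1}.$$

*Proof.* The first claim follows from $1\le\vartheta\le K^2$.

*Means.* Let $\rho=\rho_{ij}$ be the correlation between rows $i$ and $j$ implied by $\Sigma_1$. Up to positive constants, these rows can be written as $f=\Sigma_2^{1/2}z_1$ and $f'=\rho f+\sqrt{1-\rho^2}\,\Sigma_2^{1/2}z_2$, with $z_1,z_2$ independent standard Gaussian vectors. Then

$$r_{ij}=\sqrt p\,\rho\,\frac{\|f\|}{\|f'\|}+\sqrt{1-\rho^2}\,\frac{\sqrt p\,\|\Sigma_2z_1\|}{\|f\|\|f'\|}\,\xi,\qquad\xi\sim\mathcal N(0,1).$$

Each norm here, divided by its root mean square, is $1+O(p^{-1/2})$ in every fixed $L^k$, and so is the reciprocal. Therefore $r_{ij}=\sqrt p\,\rho+\sqrt\vartheta\,\xi+e$ with $\|e\|_{L^2}\lesssim|\rho|+p^{-1/2}$. It follows that

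$$\mathbb EJ_{ij}=\gamma\sin(\omega\sqrt p\,\rho_{ij})+O\big(\omega|\rho_{ij}|+\omega p^{-1/2}\big).$$

By Cauchy–Schwarz and $\|\Sigma_\varepsilon\|_{\mathrm F}\lesssim\sqrt n$, the remainders contribute $O(\omega n)$ to $\mathbb E\langle J,\Sigma_\varepsilon\rangle$. For the main term, use $\sin^2x\le\min\{1,|x|\}$ and $\sum_{i\ne j}|\rho_{ij}|\lesssim n$ to get

$$\sum_{i\ne j:\ \Sigma_{\varepsilon,ij}\ne0}\sin^2(\omega\sqrt p\,\rho_{ij})\lesssim n\min\{d,\omega\sqrt p\}.$$

Cauchy–Schwarz now gives the stated bound for $\mathbb E\langle J,\Sigma_\varepsilon\rangle$.

Next, $\sqrt p\,G_{ij}=\sqrt{G_{ii}G_{jj}}\,r_{ij}$. The factor $\sqrt{G_{ii}G_{jj}}$ is within $O(p^{-1/2})$ in $L^2$ of a constant $c_{ij}\in[K^{-2},K^2]$. Using $|r\sin\omega r-r'\sin\omega r'|\le|r-r'|(1+\omega|r'|)$ with $r'=\sqrt\vartheta\,\xi$, we obtain

$$\sqrt p\,\mathbb E(G_{ij}J_{ij})=c_{ij}\,\omega\vartheta\gamma+O\big(\omega\sqrt p\,|\rho_{ij}|+\omega p^{-1/2}\big).$$

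Since $\gamma\gg\sqrt p/n+p^{-1/2}$, summation gives $\mathbb E\langle J,G\rangle\gtrsim\omega\gamma n^2/\sqrt p$.

*Variances.* Let $m=\min_i\|x_i\|$. For a fixed symmetric $W$, differentiation gives

$$\|\nabla_X\langle J,W\rangle\|_{\mathrm F}\le2\omega\|W\|_{\mathrm F}\,\sqrt p\,\|X\|/m^2.$$

For $\langle J,G\rangle$, apply this bound with $W=G$ and add $\|2JX/p\|_{\mathrm F}\le2n\|X\|/p$. Both $\|X\|/\sqrt p$ and $\sqrt p/m$ have bounded moments, the latter by $\chi^2$ tail bounds and a union bound. The Gaussian Poincaré inequality shows that both variances are $O(\omega^2n)$. This is negligible in both claims. □

The remaining lemmas support the lower bounds. The first shows that independent centered perturbations of a covariance matrix can be invisible in a single observation, even when their Frobenius norm is large.

**Lemma 6.** *Let $M$ be symmetric with zero diagonal and independent centered entries above the diagonal, with variances $v_{ij}$. Put $\bar v=(\sum_{i<j}v_{ij}^2)^{1/2}$, and fix $\Omega\succeq\mathbb I$. Suppose $y\mid M\sim\mathcal N(0,\Omega+M)$ whenever $\|M\|\le1/3$. Then the law of $y$ is within $\mathrm P(\|M\|>1/3)+2\sqrt{\bar v}$ of $\mathcal N(0,\Omega)$ in total variation.*

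*Proof.* Adding an independent $\mathcal N(0,\Omega-\mathbb I)$ vector cannot increase total variation, so we may take $\Omega=\mathbb I$.

Let $M_j$ be the leading $j\times j$ block of $M$, and let $m_j$ be the part of column $j$ above the diagonal. The events $F_j=\{\|M_j\|\le1/3\}$ decrease in $j$. Form the symmetric matrix $\bar M$ by replacing $m_j$ with $\bar m_j=m_j\mathbf 1_{F_j}$. Then $\|\bar M\|\le1/3$ always, and $\bar M=M$ on $F_n$. At a cost of $\mathrm P(F_n^c)$, we may assume $y\mid M\sim\mathcal N(0,\mathbb I+\bar M)$.

Conditionally on $M_{j-1}$, let $\chi_j^2$ be the $\chi^2$ divergence of the law of $(y_{<j},y_j)$ from the law of $y_{<j}$ times $\mathcal N(0,1)$. The chain rule and joint convexity bound the Kullback–Leibler divergence of the law of $y$ from $\mathcal N(0,\mathbb I)$ by $\sum_j\mathbb E\chi_j^2$.

Fix $M_{j-1}$ and whiten $y_{<j}$. The first law becomes a mixture of $\mathcal N(0,\mathbb I+U)$, where

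$$U=\begin{pmatrix}0&u\\u^\top&0\end{pmatrix},\qquad u=(\mathbb I+\bar M_{j-1})^{-1/2}\bar m_j,\qquad\|u\|^2\le\tfrac16.$$

For an independent copy $u'$, the two Gaussian likelihood ratios have inner product $\det(\mathbb I-UU')^{-1/2}=(1-u^\top u')^{-1}$. With expectations conditional on $M_{j-1}$,

$$\chi_j^2=\mathbb E(1-u^\top u')^{-1}-1\le\|\mathbb Eu\|^2+2\|\mathbb Euu^\top\|_{\mathrm F}^2.$$

Since $\mathbb E\bar m_j\bar m_j^\top\preceq\operatorname{diag}(v_{ij})_{i<j}$, the second term is at most $\frac92\sum_{i<j}v_{ij}^2$. The first term vanishes off $F_{j-1}$. On $F_{j-1}$ we have $\mathbb E\bar m_j=-\mathbb E(m_j\mathbf 1_{F_j^c})$, so Cauchy–Schwarz bounds it by $\frac32\bar v\,\mathrm P(F_j^c\mid M_{j-1})$.

The events $F_{j-1}\setminus F_j$ are disjoint, so the total divergence is at most $\frac32\bar v+\frac92\bar v^2$. Pinsker's inequality completes the proof for $\bar v\le1$. The claim is trivial otherwise. □

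In the next two lemmas, the prior contains a factor that cancels the determinant in the likelihood of $X$. As a function of $A$, that likelihood is proportional to

$$\det(\mathbb I-A)^{p/2}\exp\{p\langle A,G\rangle/2\}.\tag{B3}$$

The cancellation makes the entries of $A$ independent a posteriori, apart from a support constraint.

**Lemma 7.** *There is a constant $\kappa_0$ with the following property. If $0<h\le\tau$, $\log n\ll d\le n$ and $\kappa\ge\kappa_0$, then there is an $(h,d,\eta)$-disguise with $\eta=(h/\tau)\sqrt{\kappa N/d}$ and $\|A\|\lesssim\kappa^{-1/2}$.*

*Proof.* Set $\bar a=4\sqrt{n/(\kappa p)}$ and $a_0=2\bar a\sqrt n/d$. Take $\kappa_0$ large enough that $\bar a\le\min\{1/4,\sqrt{n/p}\}$. Give $A$ the density proportional to

$$\det(\mathbb I-A)^{-p/2}\exp\{-p\operatorname{Tr}A/2-\kappa p\|A\|_{\mathrm F}^2/4\}\,\mathbf 1\{\|A\|\le\bar a\}.$$

Set $B_{ij}=h\kappa A_{ij}$ if $i=j$ or $|A_{ij}|\ge a_0$. For each remaining pair, independently, set $B_{ij}=h\kappa a_0\operatorname{sgn}(A_{ij})$ with probability $|A_{ij}|/a_0$, and $B_{ij}=0$ otherwise. Thus $\mathbb E(B\mid A)=h\kappa A$.

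*Condition (D1).* By (B3), the posterior of $A$ is the law of

$$A=(G-\mathbb I)/\kappa+W$$

conditioned on $\|A\|\le\bar a$, where $\sqrt{\kappa p}\,W$ is the symmetric Gaussian matrix of Lemma 1(b). Let $Q_X$ be the unconditioned law, followed by the same rule for $B$.

By Lemma 1(b), $\|G-\mathbb I\|\le C\sqrt{n/p}$ w.p.a.1, with $C$ independent of $\kappa$. Enlarge $\kappa_0$ so that $\kappa_0\ge C^2$. For such $X$, we have $\|G-\mathbb I\|/\kappa\le\bar a/4$. Also, $\|W\|\le3\bar a/4$ w.p.a.1. Hence $Q_X(\|A\|\le\bar a)\to1$, which proves (D1).

*Condition (D2).* Under $Q_X$, the entries of $B$ on and above the diagonal are independent, and $\mathbb EB=h(G-\mathbb I)$. Let $M$ and $R$ be the off-diagonal and diagonal parts of $B-\mathbb EB$. We have

$$v_{ij}\le h^2\kappa^2\big(a_0\,\mathbb E|A_{ij}|+(\kappa p)^{-1}\big),\qquad\mathbb E\|A\|_{\mathrm F}^2\lesssim\frac{n^2}{\kappa p}.$$

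Since $\eta^2=h^2\kappa n^2/(pd)$ and $d\le n$, these bounds give (D2).

*Condition (D3).* Fix $A$ with $\|A\|\le\bar a$. Each row has absolute sum at most $\bar a\sqrt n$. Each row of $B$ therefore has at most $d/2$ nonzero off-diagonal entries in expectation. Chernoff's bound gives $\deg(B)\le d$ except with probability at most $ne^{-d/6}$.

The entries of $B-h\kappa A$ are bounded by $h\kappa a_0=8\eta/\sqrt d$. Their variances sum to at most $h^2\kappa^2a_0\bar a\sqrt n=32\eta^2$ in each row. Lemma 1(c) gives $\mathbb E(\|B-h\kappa A\|\mid A)\lesssim\eta$.

Finally, $M+R=(B-h\kappa A)+h\kappa W$, and $R$ is the diagonal part of $h\kappa W$. Both $\mathbb E\|h\kappa W\|$ and $\mathbb E\|R\|_{\mathrm F}$ are $O(\eta\sqrt{d/n})$. Markov's inequality gives (D3). □

For summable dependence, we make most entries of $A$ zero. A linear posterior mean then requires an approximation to the derivative of a point mass, which is the source of the logarithm.

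**Lemma 8.** *Suppose $0<h\le\tau$, $\ell^4\ll d\le\min\{\ell\sqrt p/4,\ n^{3/4}\}$ and $\eta:=(h/\tau)\ell\sqrt{N/d}\le1$. Then there is an $(h,d,\eta)$-disguise with $\|A\|_\infty\le d/(\ell\sqrt p)$.*

*Proof. Step 1: a scalar construction.* Fix a real even Schwartz function $\Psi$ whose Fourier transform lies in $[0,1]$ and equals one on $[-1,1]$. With $T=40\ell$ and $w=d/(16n)$, define

$$\nu(a)=\frac{Te^{-100a^2}}{(1+T^2a^2)^2},\qquad k(a)=-T^2\Psi'(Ta)e^{-100a^2},\qquad\Lambda=\delta_0+w\,\nu(a)\mathbf 1\{|a|\le\ell\}\,da.$$

Let $b(0)=0$ and $b(a)=(k(a)/w-\nu'(a))/\nu(a)$ for $a\ne0$. Then $|b|\lesssim\ell/w$ on $[-\ell,\ell]$.

Let $\Lambda_g$ be the probability measure proportional to $e^{ag}\Lambda(da)$. Its normalizing constant is at least one, and $ag-100a^2\le g^2/400$. Therefore

$$\Lambda_g(a\ne0)\le\frac\pi2we^{g^2/400},\qquad\int|a|\,d\Lambda_g\le\frac wTe^{g^2/400}.\tag{B4}$$

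We claim that

$$\int b\,d\Lambda_g=g+O(n^{-3})\qquad\text{uniformly over }|g|\le5\ell.\tag{B5}$$

Let $\psi(a)=e^{ag-100a^2}$. Then $\psi'(0)=g$, and its Fourier transform satisfies $|\hat\psi(t)|\lesssim e^{(g^2-t^2)/400}$. Integration by parts and Fourier inversion give

$$\Big|\int k(a)e^{ag}da-g\Big|=\Big|\int\psi'(a)\,T\Psi(Ta)\,da-\psi'(0)\Big|\lesssim\int_{|t|>T}|t\hat\psi(t)|\,dt\lesssim n^{-3}.$$

Also, $-\int\nu'e^{ag}da=g\int\nu e^{ag}da$. Restricting these integrals to $[-\ell,\ell]$ changes them by $O(n^{-3})$, because $ag-100a^2\le-95a^2$ outside that interval. Thus $\int be^{ag}d\Lambda=g\int e^{ag}d\Lambda+O(n^{-3})$, which proves (B5).

*Step 2: the prior.* Let $A$ and $B$ be symmetric with zero diagonals and entries

$$A_{ij}=a_{ij}/\sqrt p,\qquad B_{ij}=h\,b(a_{ij})/\sqrt p.$$

Let $\mathcal A$ be the event that $\deg(A)\le d$ and $\max_i\sum_j|a_{ij}|\le d/\ell$. On $\mathcal A$, we have $\|A\|\le\|A\|_\infty\le d/(\ell\sqrt p)\le1/4$. Take the prior proportional to

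$$\det(\mathbb I-A)^{-p/2}\,\mathbf 1_{\mathcal A}\prod_{i<j}\Lambda(da_{ij}).$$

Write $g_{ij}=\sqrt p\,G_{ij}$. By (B3), the posterior is $Q_X=\bigotimes_{i<j}\Lambda_{g_{ij}}$ conditioned on $\mathcal A$.

*Step 3: typical designs.* We show that, uniformly over $A$ in the support of the prior, w.p.a.1,

$$\max_{i\ne j}|g_{ij}|\le5\ell,\qquad\max_i\sum_{j\ne i}e^{g_{ij}^2/200}\le4n,\qquad h^2\sum_i(G_{ii}-1)^2\le n^{-1/8}.\tag{B6}$$

Let $\Sigma=(\mathbb I-A)^{-1}$. By the Neumann series, the entries of $\sqrt p\,(\Sigma-\mathbb I)$ are at most $4\ell/3$ in absolute value, and its absolute row sums are at most $4d/(3\ell)$. Hence $\max_i|G_{ii}-1|=o_{\mathrm P}(1)$, and

$$h^2\sum_i\mathbb E(G_{ii}-1)^2\lesssim h^2n\ell^2/p=\eta^2d/n\le n^{-1/4}.$$

Markov's inequality gives the third bound in (B6).

Now condition on $x_i$, with $G_{ii}\le1.1$. The vector $(g_{ij})_{j\ne i}$ is Gaussian with means $\sqrt p\,\Sigma_{ij}G_{ii}/\Sigma_{ii}$ and covariance at most $1.5\,\mathbb I$. For large $n$, all means are at most $1.5\ell$ in absolute value, and at most $d$ of them exceed one. A Gaussian tail bound gives $\mathrm P(|g_{ij}|>5\ell\mid x_i)\le2n^{-4}$, which proves the first bound.

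For the second bound, consider $\sum_{j\ne i}\exp(\min\{g_{ij}^2,25\ell^2\}/200)$. Its conditional mean is at most $2n+dn^{1/8}\le3n$, and its Lipschitz constant is $O(\ell n^{5/8})$. Gaussian concentration and a union bound over $i$ complete the proof of (B6).

*Step 4: verification.* Fix $X$ satisfying (B6). By (B4), under $Q_X$ each row of $(a_{ij})$ has expected degree at most $d/2$ and expected absolute sum at most $d/(2\ell)$. The entries are independent and bounded by $\ell$. Chernoff's bound gives $Q_X(\mathcal A^c)\le2ne^{-d/(6\ell^2)}\to0$. This proves (D1) and the degree bound in (D3).

Let $M=B-\mathbb EB$ and $R=\mathbb EB-h(G-\mathbb I)$, with expectations under $Q_X$. Equations (B5) and (B6) give $\|R\|_{\mathrm F}=o(1)$. The bound on $b$ and (B4) give

$$|M_{ij}|\lesssim\frac{h\ell}{w\sqrt p}\asymp\frac\eta{\sqrt d},\qquad v_{ij}\lesssim\frac{\eta^2}ne^{g_{ij}^2/400}.$$

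By (B6), $\sum_{i<j}v_{ij}^2\lesssim\eta^4$ and $\max_i\sum_jv_{ij}\lesssim\eta^2$. The first bound is (D2). The second, together with Lemma 1(c), gives $\mathbb E\|M\|\lesssim\eta$. Markov's inequality then proves (D3). □
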